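\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cW}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\abs}{abs}

\title{Wasserstein-valued regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression whose labels are probability measures on the unit ball of
$\R^d$, under Wasserstein loss and with no regularity assumptions. On an instance
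space with $k$ cells, the minimax excess risk is $\sqrt{kd/n}$, up to a factor of
$\sqrt{\log d}$. The empirical medoid, which is the standard building block of
metric-valued regression, is exponentially worse. Under the earth mover's distance
it needs $(1/\eps)^{\Theta(d)}$ examples to reach a small excess risk $\eps$, even
when it is unique, whereas $O(d/\eps^2)$ examples suffice for another learner.
Under the squared loss, an empirical Wasserstein barycenter can need a number of
examples that is superpolynomial in $d$ and $1/\eps$. The lower bounds come from
simulating secret sharing, locally decodable codes and private information
retrieval by optimal transport.
\end{abstract}

\section{Introduction}

In metric-valued regression, labels lie in a metric space and a prediction is
charged its distance to the true label. \citet{TK22} showed that the Bayes risk can
be attained in the limit for separable spaces whose labels are bounded in
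expectation. Their algorithm, MedNet, cuts the instance space into cells and labels
each cell with an \emph{empirical medoid}: a point of the label space that minimizes
the total loss on the labels observed there. As they point out, the medoid has to be
sought among all labels, including those that were never observed. Their
finite-sample bound pays for this search with $\log_2|\Y'|$ bits of side
information, where $\Y'$ is a finite truncation of the label space.

Two questions follow. Does the empirical medoid really pay this price? Must every
learner pay it? For Euclidean labels the answer to both is no, since the medoid can
be learned at a dimension-free rate. We answer them for distribution-valued labels
such as histograms, images and point clouds, a main application of regression in
metric spaces. The label space $\Y_d$ consists of the probability measures on the
unit ball of $\R^d$, and the loss is the Wasserstein distance or a power of it.
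Naming such a label to accuracy $\eps$ takes $(1/\eps)^{\Theta(d)}$ bits.

\paragraph{Our contribution.}
Under the earth mover's distance, we show that the empirical medoid pays the full
price, up to the constant in the exponent. It suffers from the curse of
dimensionality. The learning problem does not: its sample complexity is
$d/\eps^2$ per cell, up to a factor of $\log d$. The same minimax rate holds for the
squared Wasserstein loss. For that loss we also show that no bound of the form
$\mathrm{poly}(d)\,n^{-a}$, with $a>0$, holds for all empirical barycenters. The
upper bound is assembled from known tools of online learning. The new results are
the three lower bounds, which to our knowledge have no counterpart in the literature
on Wasserstein medians and barycenters.

\paragraph{Related work.}
Regression by local Fr\'echet means was developed by \citet{PM19}, and learning
under a Wasserstein loss by \citet{Fro15}. \citet{THK26} continue the study of
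consistency for unbounded metric losses in the realizable case. Our losses are
bounded, so consistency is not in question. For sampling the Euclidean median see
\citet{Coh16} and \citet{CKP26}.

Wasserstein barycenters were introduced by \citet{AC11}, and $W_1$ medians are
studied by \citet{CCE24}. The known rates for the empirical barycenter either come
from metric entropy and deteriorate with $d$ \citep{ALP20}, or have a
dimension-independent exponent but need extendible geodesics \citep{LPRS23} or
regular marginals \citep{CDM24}. \citet{Dvi22} compares empirical minimization with
stochastic mirror descent on a fixed finite support. Our algorithm combines the
latter approach with the chaining of experts of \citet{CGGG17}.

Empirical risk minimization can fail in stochastic convex optimization
\citep{SSSS10,Fel16}; see \citet{CLY24} for sharp upper bounds. Those failures use
specially designed losses. Here the loss is fixed, and only the labels can be
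designed. Several of our tools are borrowed. Orbits of a group of isometries were
used to embed quotients into transportation metrics by \citet{KN06}. A link between
locally decodable codes and the failure of uniform concentration is due to
\citet{BDG19}. Lemma~\ref{lem:neighborly} is a discrete form of the neighborly
embeddings of \citet{KW08}. Section~\ref{sec:ext} uses the retrieval scheme of
\citet{DG16} (see also \citealp{LVW17}) and the randomized encodings of
\citet{Kil88} and \citet{FKN94}.

\section{Main results and overview of techniques}

The loss is $\ell_p=W_p^p$, where $1\le p\le2$. Thus $\ell_1$ is the earth mover's
distance, and a medoid for $\ell_2$ is a Wasserstein barycenter. We write $R$ for
the risk and $R^*$ for the Bayes risk. The letters $c,C,d_0$ denote positive
universal constants.

\begin{theorem}[minimax rate]\label{thm:minimax}
Let $p\in[1,2]$, $d\ge d_0$ and $n,k\ge1$, and let $\X=[k]$. Then
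\[
c\,\min\Big\{1,\sqrt{\frac{kd}{n\log d}}\Big\}
\;\le\;\inf_{f_n}\ \sup_{\bar\mu}\ \big(\E R(f_n)-R^*\big)
\;\le\;C\sqrt{\frac{kd}{n}},
\]
where $f_n$ ranges over all learners and $\bar\mu$ over all distributions on
$\X\times\Y_d$.
\end{theorem}

The upper bound holds for every $d$ and every instance space that has been
partitioned into $k$ cells, with $R^*$ replaced by the best risk of a predictor that
is constant on cells. For example, suppose that $\X$ can be cut into
$O(r^{-\Delta})$ cells of diameter $r$ for every $r\le1$. Optimizing over $r$ gives
excess risk $O((d/n)^{1/(\Delta+2)})$ relative to all $1$-Lipschitz maps into
$(\Y_d,W_1)$. The dimension of the labels does not enter the exponent. By the lower
bound, measures on the unit ball of an infinite-dimensional Hilbert space admit no
distribution-free rate at all.

In the next two theorems $\X$ is a single point, so that a predictor is a label.

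\begin{theorem}[the empirical medoid]\label{thm:curse}
Let $p=1$, $d\ge d_0$ and $0<\eps\le d^{-55}$. There is a finitely supported
distribution on $\Y_d$ with the following property. For every $n\le(1/\eps)^{cd}$,
with probability at least $1-Ce^{-cn}$, the empirical medoid $\hat\nu_n$ is unique
and
\[
R(\hat\nu_n)\ge R^*+\eps .
\]
Conversely, for every distribution and every $n\ge(C/\eps)^{d+3}$, with probability
at least $0.99$ all empirical medoids have risk at most $R^*+\eps$.
\end{theorem}

Hence in a fixed dimension the worst-case rate of the empirical medoid is
$n^{-\Theta(1/d)}$, while the optimal rate is $n^{-1/2}$. No tie-breaking rule
helps.

\begin{theorem}[the empirical barycenter]\label{thm:bary}
Let $p=2$ and $d\ge d_0$. There is a finitely supported distribution on $\Y_d$ such
that every sample of size $n\le\exp(c\log^2d/\log\log d)$ has an empirical
barycenter of risk at least $R^*+1/(16d)$.
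\end{theorem}

By Theorem~\ref{thm:minimax}, $O(d^3)$ examples suffice to do better. We note the
limits of these statements. The learner of Theorem~\ref{thm:minimax} takes time
exponential in $d$. Theorems~\ref{thm:curse} and~\ref{thm:bary} concern exact
minimizers, and the latter concerns only one of several tied minimizers. We have not
optimized any constant.

All three lower bounds face the same obstacle. A label can be matched only by
matching all of its mass. So a single label must be close to exponentially many
candidate predictions, which must themselves be far apart in ways that other labels
can detect.

For Theorem~\ref{thm:minimax}, a prediction is the law of a random sharing of about
$d/\log d$ secret bits. A label is the law of a subset of the shares, together with
a guess of one bit. That subset reveals nothing about the secrets, so the label is
close to all these predictions, and the cost records only whether the guess is
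right.

For Theorem~\ref{thm:curse}, three frequent labels confine the medoid to a polytope
of histograms, and every other label tests whether a bipartite graph has a perfect
matching. A bounded number of tests force the medoid to write down the Reed--Muller
encoding of the set of \emph{unseen} labels. Each label decodes its own bit from
this codeword, and charges a penalty exactly when it was unseen. Local decodability
allows every label to use a substantial part of the same mass for this purpose.

\paragraph{Open problem.}
The construction for Theorem~\ref{thm:curse} uses the kink of the distance function
at zero, which the squared loss lacks. Can the empirical barycenter need
$(1/\eps)^{\Omega(d)}$ examples? Theorem~\ref{thm:bary} suggests that this is
related to the communication cost of two-server private information retrieval.

\section{Definitions and notation}

Write $[n]=\{1,\dots,n\}$. Let $|\cdot|$ be the Euclidean norm, $\B$ the closed unit
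ball of $\R^d$, and $\Y_d$ the set of Borel probability measures on $\B$. For
$\nu,\mu\in\Y_d$,
\[
\ell_p(\nu,\mu)=W_p^p(\nu,\mu)=\min\big\{\E|Z-Z'|^p: Z\sim\nu,\ Z'\sim\mu\big\}.
\]
A learner receives $(X_i,Y_i)_{i\in[n]}$ drawn iid from $\bar\mu$ and returns
$f_n:\X\to\Y_d$. The risk is $R(f)=\E\ell_p(f(X),Y)$, and $R^*=\inf_fR(f)$. An
empirical medoid is a minimizer of $\sum_i\ell_p(\nu,Y_i)$ over $\nu\in\Y_d$.

On $\B$, the cost $|x-y|^p$ is at most $4$ and is $4$-Lipschitz in $x$. By
Kantorovich duality \citep[Theorem~5.10]{Vil09}, $\ell_p(\cdot,\mu)$ is convex, and
for every $\nu,\mu$ there is a $4$-Lipschitz \emph{potential} $\varphi$ with
\begin{equation}\label{eq:pot}
\ell_p(\nu,\mu)-\ell_p(\nu',\mu)\le\int\varphi\,d(\nu-\nu')
\qquad\text{for all }\nu'\in\Y_d.
\end{equation}
Moreover $W_1(\nu,\mu)$ is a norm of the difference $\nu-\mu$.

In Sections~\ref{sec:orbit} and~\ref{sec:ext} we give $\R^D$ the normalized inner
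product $\ip u{u'}=D^{-1}\sum_tu_tu'_t$, with norm $\|\cdot\|$, and embed it
isometrically in $\R^d$. Products of vectors are coordinatewise, $\abs(u)$ is the
vector of absolute values, and $\one_U$ is the indicator of $U$. For
$\chi\in\{\pm1\}^D$ and $U\subseteq[D]$,
\begin{equation}\label{eq:sign}
\|u-\one_U\chi\|^2=\|\abs(u)-\one_U\|^2+\frac4D\sum_{t\in U:\ \chi_tu_t<0}|u_t| .
\end{equation}

\section{Orbit labels}\label{sec:orbit}

This section builds the labels for the lower bound of Theorem~\ref{thm:minimax}. We
start with a secret sharing scheme. The coordinates in $U_i$ determine the secret
$\lambda_i$ robustly, and say nothing about the other secrets.

\begin{lemma}[proof in Section~\ref{ap:code}]\label{lem:code}
Let $\eta>0$ and let $J\ge2$ be a power of two. There exist
$D\le C_\eta J\log J$, a multiplicative subgroup $\Gamma\subseteq\{\pm1\}^D$, sets
$U_1,\dots,U_J\subseteq[D]$ of size at most $3D/4$, and homomorphisms
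$\lambda_i:\Gamma\to\{\pm1\}$ such that:
\begin{itemize}
\item[(a)] the vectors $\xi_i=2\cdot\one_{U_i}-\one$ satisfy
$|\ip{\xi_i}{\xi_j}|\le\eta$ for $i\ne j$;
\item[(b)] if $\lambda_i(\chi)=-1$, then $\chi_t=-1$ for at least $D/10$ indices
$t\in U_i$;
\item[(c)] for every $i$ and all signs $(s_j)_{j\ne i}$, some $\chi\in\Gamma$ equals
$1$ on $U_i$ and has $\lambda_j(\chi)=s_j$ for all $j\ne i$.
\end{itemize}
\end{lemma}

Using (c) for two values of $i$ shows that $(\lambda_1,\dots,\lambda_J)$ maps
$\Gamma$ onto $\{\pm1\}^J$.

Fix a small $\gamma\in(0,1/2]$, and take $\eta=\gamma^4$ and $J\ge\gamma^{-4}$. For
$i\in[J]$ and $b\in\{\pm1\}$, let $\mu_{i,b}$ be the uniform measure on
\[
O_{i,b}=\big\{(\one_{U_i}\chi,\ b\lambda_i(\chi)\gamma):\chi\in\Gamma\big\}
\subseteq\R^D\times\R .
\]
These sets lie in $\B$ when $d\ge D+1$. Put $f_{i,b}(x)=\dist(x,O_{i,b})^p$.

The group $G=\{(\chi,s):\lambda_j(\chi)=s\text{ for all }j\}$ acts on
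$\R^D\times\R$ by the isometries $(u,h)\mapsto(\chi u,sh)$. By (b) and (c), any
$\chi\in\Gamma$ can be changed outside $U_i$ so that all its secrets equal
$\lambda_i(\chi)$. Therefore $O_{i,b}$ is a single $G$-orbit, that of
$(\one_{U_i},b\gamma)$. Let $\nu_x$ be the uniform measure on the $G$-orbit of $x$.
Then
\begin{equation}\label{eq:orbit}
\ell_p(\nu,\mu_{i,b})\ge\int f_{i,b}\,d\nu\quad\text{for every }\nu,
\qquad\qquad
\ell_p(\nu_x,\mu_{i,b})=f_{i,b}(x).
\end{equation}
The inequality holds for any coupling. For the equality, apply a uniformly random
element of $G$ to $x$ and to its nearest point in $O_{i,b}$. Also, for every
$\chi\in\Gamma$,
\begin{equation}\label{eq:swap}
f_{i,b}(\chi u,h)=f_{i,\,b\lambda_i(\chi)}(u,h).
\end{equation}

Call the indices $i\le J/2$ \emph{anchored} and the others \emph{free}. Define
\[
\Phi=\frac1J\sum_{i\text{ anchored}}f_{i,+1}
+\frac1J\sum_{i\text{ free}}\frac{f_{i,+1}+f_{i,-1}}2,
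\qquad
g_i=\frac{f_{i,-1}-f_{i,+1}}2 .
\]
By \eqref{eq:swap}, $\Phi$ is invariant under symmetries that change the signs of
the free $g_i$ in any desired pattern. The next lemma says that its minimizers break
these symmetries.

\begin{lemma}[proof in Section~\ref{ap:break}]\label{lem:break}
There are universal constants $\gamma,c_0\in(0,1/2]$ such that, for all $p\in[1,2]$,
the minimum $\Phi^*$ of $\Phi$ over $\R^d$ is attained at a point
$x^*\in\B\cap(\R^D\times\R)$ with
$J^{-1}\sum_{i\text{ free}}|g_i(x^*)|\ge c_0$.
\end{lemma}

\section{Transport tests}\label{sec:tests}

This section builds the labels for Theorem~\ref{thm:curse}, so $p=1$. Let $o$ be the
last standard basis vector of $\R^d$.

\begin{lemma}[proof in Section~\ref{ap:neighborly}]\label{lem:neighborly}
Let $d\ge72m+1$, let $L\ge6m$ be prime, and let $8\le2M\le L^m$. There is a set
$\Lambda\subseteq o^\perp$ of $2M$ points of norm $1/10$ with the following
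property, where $\eta=cL^{-13}$. For every nonempty $N\subseteq\Lambda$ with
$|N|\le6$, there is a point $y(N)$ of norm $1/2$ that is at the same distance from
all points of $N$, and farther by at least $\eta$ from every other point of
$\Lambda$.
\end{lemma}

We call the points of $\Lambda$ \emph{locations} and name them $x_{j,0},x_{j,1}$ for
$j\in[M]$. Think of $j$ as a Boolean variable, whose value is the location that it
occupies. Let
\[
\cW=\Big\{w\in[0,1]^\Lambda:\sum_xw(x)=M\Big\},
\qquad
\nu_w=\frac12\delta_{-o}+\frac1{2M}\sum_{x\in\Lambda}w(x)\delta_x .
\]
Three labels will confine the medoid to the measures $\nu_w$:
\[
\mu_1=\delta_{-o},\qquad\mu_2=\text{the uniform measure on }\Lambda,\qquad
\mu_3=\tfrac12(\delta_{-o}+\delta_o).
\]

\begin{lemma}[proof in Section~\ref{ap:pin}]\label{lem:pin}
For $i=1,2,3$, the distance $W_1(\nu_w,\mu_i)$ does not depend on $w\in\cW$. If
$r_1,r_2,r_3\in[0.3,0.35]$, then for every $\nu\in\Y_d$ there is $w\in\cW$ with
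\[
\sum_{i=1}^3r_iW_1(\nu,\mu_i)\ge\sum_{i=1}^3r_iW_1(\nu_w,\mu_i)+0.18\,W_1(\nu,\nu_w).
\]
\end{lemma}

A \emph{test} is a list $(N_1,\dots,N_M)$ of nonempty sets of at most six locations.
An \emph{assignment} of $w\in\cW$ is a nonnegative matrix $\pi(x,l)$, indexed by
$\Lambda\times[M]$, with row sums $w(x)$ and column sums $1$. The \emph{defect} is
\[
\dfc(w)=\min_\pi\sum_l\sum_{x\notin N_l}\pi(x,l),
\]
and $w$ \emph{passes} the test if its defect is zero. A variable $j$ is \emph{idle}
if $\{x_{j,0},x_{j,1}\}$ is one of the sets and meets no other.

\begin{lemma}[proof in Section~\ref{ap:label}]\label{lem:label}
Fix a test, and real numbers $\theta_j$ that are sufficiently small in absolute
value and vanish unless $j$ is idle. There is a finitely supported $\mu\in\Y_d$ such
that, for all $w\in\cW$,
\[
2M\cdot W_1(\nu_w,\mu)=\mathrm{const}+\sum_j\theta_jw(x_{j,1})+\pen(w),
\]
where $\pen(w)\ge\frac\eta2\dfc(w)$, and $\pen(w)=0$ if $w$ passes the test.
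\end{lemma}

We call $\theta$ the \emph{tilt} of the label. Our tests are made of gadgets on
disjoint groups of variables, with all remaining variables idle. Each gadget has as
many sets as variables. A Boolean assignment to the variables is identified with the
$w\in\cW$ that gives weight $1$ to the occupied locations.

\paragraph{The clause gadget.}
Take a clause on two or three variables. One set consists of the locations that
correspond to its literals. The other one or two sets consist of all the locations
of its variables. A Boolean assignment that satisfies the clause can be assigned
with no defect. Conversely, any $w$ that passes gives total weight at least $1$ to
the literals.

\paragraph{The parity gadget.}
This gadget tests whether bits $z_1,\dots,z_r$ have even parity. Form a layered
graph with nodes $(t,s)$, for $0\le t\le r$ and $s\in\{0,1\}$. For each $t\in[r]$
and $s,b\in\{0,1\}$, there is an edge $e$ from $(t-1,s)$ to $(t,s\oplus b)$. The
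edge is \emph{open} if $z_t=b$. It has its own variable, also denoted $e$, which
holds a copy of $z_t$. We write $\mathrm{on}(e)=x_{e,b}$, so that $\mathrm{on}(e)$
is occupied exactly when $e$ is open. There is one more variable, the \emph{source},
whose value is irrelevant. The sets are as follows.
\begin{itemize}
\item For each edge $e$, the set $N_e$ contains both locations of $e$, and
$\mathrm{on}(e')$ for each edge $e'$ that enters the tail of $e$. If the tail is
$(0,0)$, it also contains both locations of the source.
\item The set $N_*$ contains $\mathrm{on}(e')$ for the two edges $e'$ that enter
$(r,0)$.
\end{itemize}

\begin{lemma}\label{lem:parity}
Consider a Boolean assignment in which the edge variables hold correct copies. If
the parity is even, the gadget's variables can be assigned to its sets with no
defect. If it is odd, then in every assignment the gadget's sets receive at least
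one unit from locations outside them.
\end{lemma}

\begin{proof}
The open edges form two disjoint paths, which start at $(0,0)$ and $(0,1)$. Let
$e_1,\dots,e_r$ be the one that ends at $(r,0)$. If the parity is even, it starts at
$(0,0)$. Assign the source to $N_{e_1}$, each $e_t$ with $t<r$ to $N_{e_{t+1}}$, and
$e_r$ to $N_*$. Assign every other edge to its own set. If the parity is odd, the
path starts at $(0,1)$. The only occupied locations in the $r+1$ sets
$N_{e_1},\dots,N_{e_r},N_*$ are then those of the $r$ variables $e_1,\dots,e_r$. So
these sets receive at least one unit from outside their union.
\end{proof}

\section{Algorithms and analysis}

\subsection{The minimax rate}

Let $T_0=\{0\}$. For $1\le l\le l_*=\lceil\log_2n\rceil$, let $T_l\subseteq\B$ be a
$2^{-l}$-net of size at most $(3\cdot2^l)^d$. Form a tree by attaching each point of
$T_{l+1}$ to a nearest point of $T_l$, and delete the nodes that have no descendant
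in $T_{l_*}$. The leaves below a node of level $l$ lie within $2^{1-l}$ of it. So a
$4$-Lipschitz function oscillates by at most $2^{4-l}$ on those leaves.

We use the exponential weights forecaster with a time-varying learning rate
\citep[Theorem~2.3]{CL06}. With $N$ experts whose losses in each round lie in an
interval of length $a$, its regret after any number $T$ of rounds is at most
$2a\sqrt{T\ln N}$.

\begin{algorithm}[ht]
\caption{Chained weights}\label{alg}
\textbf{Input:} $k$ cells and a sample $(X_t,Y_t)_{t\in[n]}$.
\textbf{Output:} a predictor $f_n$.
\begin{enumerate}
\item Keep one copy of the tree per cell. Each internal node runs exponential
weights over its children, with $a=2^{4-l}$ at level $l$. A leaf carries its Dirac
measure. An internal node carries the weighted mixture of its children's measures.
\item For $t=1,\dots,n$, let $\nu_t^j$ be the current root measure of cell $j$. In
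the cell $j$ of $X_t$, take a potential $\varphi_t$ for $(\nu_t^j,Y_t)$. Charge each
node of that cell the integral of $\varphi_t$ against its measure, and update the
weights.
\item On cell $j$, return $f_n=n^{-1}\sum_t\nu_t^j$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} Run Algorithm~\ref{alg}, with the potentials chosen measurably.
Consider a cell that receives $n_j$ examples. Adding the regret bounds along a path
from the root to a leaf shows that the total charge of the root exceeds that of the
leaf by at most
\[
\sum_{l\ge0}2^{5-l}\sqrt{n_j\,d\ln(3\cdot2^{l+1})}\le C\sqrt{n_jd}.
\]
Every point of $\B$ is within $1/n$ of a leaf. So the same bound holds against every
$\nu'\in\Y_d$, with an extra $4n_j/n$. By \eqref{eq:pot} and the Cauchy--Schwarz
inequality, the total $\ell_p$-regret against any $f$ that is constant on cells is
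at most $C\sqrt{kdn}+4$. The measures $\nu_t^j$ depend only on the earlier examples.
Taking expectations and using convexity gives $\E R(f_n)\le R(f)+C\sqrt{kd/n}$.

\emph{Lower bound.} Use the labels of Section~\ref{sec:orbit}, with
$J\ge cd/\log d$ and $D+1\le d$. Let
\[
\beta=\tfrac{c_0}4\min\{1,\sqrt{kJ/n}\}.
\]
Draw independent uniform signs $\sigma_{j,i}$ for $j\in[k]$ and free $i$. Given
$\sigma$, an example is $(j,\mu_{i,b})$, where $(j,i)$ is uniform on $[k]\times[J]$.
We set $b=+1$ if $i$ is anchored, and let $b$ have mean $\beta\sigma_{j,i}$ if $i$
is free. By \eqref{eq:orbit}, every predictor $f$ satisfies
\begin{equation}\label{eq:assouad}
R(f)\ge\frac1k\sum_{j=1}^k\int\Big(\Phi-\frac\beta J\sum_{i\text{ free}}
\sigma_{j,i}\,g_i\Big)\,df(j),
\end{equation}
with equality if each $f(j)$ has the form $\nu_x$.

Write $x^*=(u,h)$. For each $j$, choose $\chi\in\Gamma$ with $\lambda_i(\chi)=1$ for
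anchored $i$ and $\lambda_i(\chi)\sigma_{j,i}g_i(x^*)\ge0$ for free $i$. Put
$f(j)=\nu_{(\chi u,h)}$. By \eqref{eq:swap} and Lemma~\ref{lem:break},
$R^*\le\Phi^*-\beta c_0$.

On the other hand, $\Phi\ge\Phi^*$ and $|g_i|\le2$ on $\B$. Conditioning
\eqref{eq:assouad} on the sample $S$ gives
\[
\E R(f_n)\ge\Phi^*-\beta\max_{j,i}\E\big|\E[\sigma_{j,i}\mid S]\big| .
\]
The last expectation is the total variation distance between the laws of $S$ given
$\sigma_{j,i}=1$ and given $\sigma_{j,i}=-1$. Flipping one sign changes the law of
$S$ by at most $4n\beta^2/(kJ)$ in relative entropy. By convexity and Pinsker's
inequality, the distance is at most $\beta\sqrt{2n/(kJ)}\le c_0/2$. So the excess
risk, averaged over $\sigma$, is at least $\beta c_0/2$.
\end{proof}

\subsection{The empirical medoid}

\begin{proof}[Proof of Theorem~\ref{thm:curse}]
For the converse statement, take an $\eps/8$-net of $\B$, of size
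$N\le(17/\eps)^d$, and discretize the weights on it. This gives an $\eps/4$-net of
$(\Y_d,W_1)$ of size $(C/\eps)^N$. Hoeffding's inequality and a union bound show
that, with probability at least $0.99$, the empirical and true risks differ by at
most $\eps/2$ everywhere. We turn to the lower bound.

\emph{The code.} Put $s=\lfloor\eps^{-1/55}\rfloor\ge d$ and
$m=\lfloor(d-1)/72\rfloor$. Let $q$ be the power of two in $(ms,2ms]$, so that
$q\le2s^2$. Choose $H\subseteq\F_q$ of size $s$, and put $I=H^m$ and $K=|I|=s^m$.
For $a\in\{0,1\}^I$, let $P_a$ be the polynomial on $\F_q^m$ that has individual
degrees less than $s$ and agrees with $a$ on $I$. Fix an $\F_2$-linear map
$\lambda:\F_q\to\F_2$ with $\lambda(1)=1$, and define $c_a(z)=\lambda(P_a(z))$. For
each $z$, this is a nonzero $\F_2$-linear function of $a$. The degree of $P_a$ is
less than $q-1$, so $P_a$ sums to zero on every line. This gives the usual decoding
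rule for Reed--Muller codes \citep{Yek12}:
\begin{equation}\label{eq:rm}
\bigoplus_{z\in\mathcal L\setminus\{v\}}c_a(z)=a_v
\qquad\text{for every line }\mathcal L\text{ through }v\in I .
\end{equation}
There are at least $q^{m-1}$ lines through $v$, and they are disjoint apart
from~$v$.

\emph{The circuit.} Take a circuit with inputs $(a_v)_{v\in I}$ that computes each
$c_a(z)$ and then makes $5K$ copies of it. Using chains of copy gates and two-input
XOR gates, we can do this with $M\le CKq^m$ variables, each of which occurs in at
most three gates. The inputs are the variables $v\in I$. For $d_0$ large we have
$2M\le s^{4m}$. So Lemma~\ref{lem:neighborly} applies with a prime
$L\in[s^4,2s^4]$, and gives $\eta\ge cs^{-52}$. Let $w^a\in\cW$ be the Boolean
assignment obtained by evaluating the circuit at $a$.

Express each gate by at most four clauses, one for each wrong assignment to its
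variables. A clause shares a variable with at most $35$ others. So the clauses split
into $36$ groups, within each of which the variables are disjoint. Each group gives
a test made of clause gadgets. Add the test in which every variable is idle. We call
these $37$ tests the \emph{circuit tests}. Every $w^a$ passes them. Conversely,
\begin{equation}\label{eq:force}
\text{if $w$ passes all circuit tests and $w(x_{v,1})=a_v$ for all $v\in I$,
then $w=w^a$.}
\end{equation}
Indeed, the all-idle test gives $w(x_{j,0})+w(x_{j,1})=1$ for every $j$. Suppose
that the inputs of a gate have their correct Boolean values. In the clause that
forbids the wrong output for these values, the input literals have weight zero, so
the correct output has weight $1$. Now use induction over the gates.

\emph{The code tests.} Split the copies into $K$ batches, each holding five copies
of every $c_a(z)$. For $v\in I$, the \emph{code test} of $v$ has one parity gadget
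for each batch and each line $\mathcal L$ through $v$. The gadget tests the bits
$c_a(z)$ for $z\in\mathcal L\setminus\{v\}$. It uses four copies of each bit for the
edges, and the fifth copy of the first bit as the source. By \eqref{eq:rm} and
Lemma~\ref{lem:parity},
\begin{equation}\label{eq:def}
\dfc_v(w^a)=0\ \text{ if }a_v=0,
\qquad
\dfc_v(w^a)\ge Kq^{m-1}\ \text{ if }a_v=1 .
\end{equation}

\emph{The distribution.} Use Lemma~\ref{lem:label} to turn the tests into labels.
The circuit labels have no tilt. The input variables are idle in every code test,
and we give the code label of $v$ the tilt
\[
\theta_v=K\tau,\qquad\theta_{v'}=-\tau\quad(v'\in I\setminus\{v\}),
\]
where $0<\tau\le\eta/16$ is small enough for the lemma. Each of $\mu_1,\mu_2,\mu_3$
has probability $0.32$. The circuit labels share probability $0.02$ equally, and so
do the code labels.

\emph{The medoid.} Let $n\le K/2$. This covers the range in the theorem, since
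$K/2\ge(1/\eps)^{cd}$. With probability at least $1-Ce^{-cn}$, the frequencies of
$\mu_1,\mu_2,\mu_3$ lie in $[0.3,0.35]$, all circuit labels occur, and some code
label occurs. Assume this event. The labels other than $\mu_1,\mu_2,\mu_3$ have
total frequency at most $0.1$, and each of their losses is $1$-Lipschitz. So by
Lemma~\ref{lem:pin}, every label that is not of the form $\nu_w$ is strictly worse
on the sample than one that is.

On $\cW$, the empirical risk is a constant, plus nonnegative penalties, plus a
linear function of the weights $w(x_{v,1})$, $v\in I$. The coefficient of
$w(x_{v,1})$ is positive if the code label of $v$ occurs in the sample, because
$K\tau>n\tau$. Otherwise it is negative. Let $a$ be the indicator of the unseen $v$.
Then $w^a$ minimizes the linear function over all of $[0,1]^\Lambda$, and by
\eqref{eq:def} it passes every test in the sample. Hence every minimizer has input
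weights $a$ and passes the circuit tests. By \eqref{eq:force}, the unique empirical
medoid is $\nu_{w^a}$.

\emph{Its risk.} Compare it with $\nu_{w^0}$, which passes all tests. The two have
the same loss on every label except the code labels. At least half of the $v\in I$
are unseen, and the tilt of any label contributes at most $2K\tau$ in absolute
value. By \eqref{eq:def},
\[
R(\nu_{w^a})-R(\nu_{w^0})
\ge\frac{0.02}{2M}\Big(\frac12\cdot\frac\eta2Kq^{m-1}-2K\tau\Big)
\ge\frac{c\eta}q\ge cs^{-54}\ge s^{-55}\ge\eps,
\]
provided that $d_0$ is large enough.
\end{proof}

\section{Extension: the empirical barycenter}\label{sec:ext}

We now prove Theorem~\ref{thm:bary}, using two published results.

\paragraph{Matching vectors}
(\citealp{Gro00}, in the form stated by \citealp{DG16}). For all large $h$ there are
$K\ge\exp(c\log^2h/\log\log h)$ pairs $u_v,w_v\in\mathbb Z_6^h$ such that
$u_v\cdot w_v=0$, and $u_j\cdot w_v\in\{1,3,4\}$ for $j\ne v$. By appending a
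coordinate, we may assume that every $w_v$ ends in $1$.

\paragraph{Randomized encodings}
\citep{Bar89,Kil88,FKN94}. Let $F$ have at most $T$ input bits and $T$ output bits,
each output bit being computed by a formula of size at most $T$. Then there are a
random variable $\rho$ and strings $E_l(x_l,\rho)$, one for each input bit $x_l$,
whose lengths are fixed and polynomial in $T$, with the following property. The law
of $(E_l(x_l,\rho))_l$ depends only on $F(x)$, and different values of $F(x)$ give
laws with disjoint supports.

\begin{proof}[Proof of Theorem~\ref{thm:bary}]
\emph{A function with two behaviors.} For $a\in\{0,1\}^K$ and $r\in\F_2^h$, define
\[
\alpha_a(r)=\sum_ja_j(-1)^{u_j\cdot r}(1,u_j)\in\F_3^{1+h}.
\]
Here and below, vectors over $\mathbb Z_6$ are reduced modulo $2$ or $3$ as needed.
Put $e_v(r)=\alpha_a(r)\cdot(1,-w_v)\in\F_3$. Then
\begin{equation}\label{eq:pir}
e_v(r)+e_v(r+w_v)
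=\sum_ja_j(-1)^{u_j\cdot r}(1-u_j\cdot w_v)\big(1+(-1)^{u_j\cdot w_v}\big)
=2a_v(-1)^{u_v\cdot r},
\end{equation}
because for $j\ne v$ one of the last two factors in the sum vanishes modulo $3$.

Define a function $F(w;r,\alpha,b)$, where $b\in\{0,1\}$, as follows. Let
$e=\alpha\cdot(1,-w)\in\F_3$. The output is the vector $r+r_hw\in\F_2^h$ together
with a symbol from $\F_3\cup\{\bot\}$. If $r_h=0$, the symbol is $e$ for $b=0$ and
$\bot$ for $b=1$. If $r_h=1$, the symbol is $-e+1+b$.

Let $r$ and $b$ be uniform, and set $w=w_v$ and $\alpha=\alpha_a(r)$. The output
vector $\bar r$ is uniform among the vectors that end in $0$. Given $\bar r$, the
symbol is uniform on the list
\[
e_v(\bar r),\quad\bot,\quad-e_v(\bar r+w_v)+1,\quad-e_v(\bar r+w_v)+2 .
\]
By \eqref{eq:pir}, this list contains all four symbols if $a_v=0$, and exactly three
if $a_v=1$. So the law of the output is the same as for $a=0$ when $a_v=0$, and is
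at total variation distance $1/4$ from that law when $a_v=1$.

\emph{The labels.} Present $w$ to $F$ as a mask bit $\zeta$, followed by the binary
description of $w$ with $\zeta$ added to every bit. Call these the \emph{query
bits}. The outputs of $F$ have formulas of size polynomial in $h$, so $F$ has a
randomized encoding of polynomial length.

Let $\xi\in\{\pm1\}^D$ list \emph{both} strings $E_l(0,\rho)$ and $E_l(1,\rho)$ for
each query bit, followed by the strings that encode the actual bits of
$(r,\alpha_a(r),b)$. Let $\pi_a$ be the law of $\xi$. We have $D\le h^C$, so we can
take $h=\lfloor d^{1/C}\rfloor$ and obtain $D\le d$. For $v\in[K]$ and
$\zeta\in\{0,1\}$, let $U(v,\zeta)\subseteq[D]$ consist of the strings selected by
the query bits of $(w_v,\zeta)$, together with all the non-query strings. The
marginals of $\pi_a$ and $\pi_0$ on $U(v,\zeta)$ are then equal if $a_v=0$, and at
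total variation distance $1/4$ if $a_v=1$.

A label is drawn by choosing $(v,\zeta)$ uniformly and taking the law of
$\one_{U(v,\zeta)}\xi$ under $\pi_0$. Let $P_t$ be the probability that
$t\in U(v,\zeta)$, and let $\hat P_t$ be the frequency of this event in the sample.
Because of the mask, $P_t\in\{1/2,1\}$.

\emph{A bad barycenter.} By \eqref{eq:sign}, any point $u$ is at squared distance at
least $\|\abs(u)-\one_U\|^2$ from the support of a label with set $U$. Coordinates
outside $\R^D$ can only increase this distance. Averaging over the sample shows that
every empirical risk is at least $D^{-1}\sum_t\hat P_t(1-\hat P_t)$.

Let $a$ be the indicator of the $v$ that do not occur in the sample, and let
$\hat\nu$ be the law of $\hat P\xi$ under $\pi_a$. Coupling $\hat P\xi$ with
$\one_U\xi$ attains the lower bound, so $\hat\nu$ is an empirical barycenter. In the
same way, the law of $P\xi$ under $\pi_0$ shows that $R^*=D^{-1}\sum_tP_t(1-P_t)$.

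Now let $n\le K/2$, so that at least half of the $v$ have $a_v=1$. For such $v$,
under any coupling of $\pi_a$ and $\pi_0$, the two strings differ somewhere on
$U(v,\zeta)$ with probability at least $1/4$. By \eqref{eq:sign},
\[
R(\hat\nu)-R^*\ge\|\hat P-P\|^2+\frac12\cdot\frac14\cdot\frac4D\min_t\hat P_t .
\]
If $\min_t\hat P_t\le1/4$, the first term is at least $1/(16D)$. Otherwise the
second is at least $1/(8D)$.
\end{proof}

\appendix
\section{Auxiliary proofs}

\subsection{Proof of Lemma~\ref{lem:code}}\label{ap:code}

Let $m=1+\log_2J$. Choose distinct nonzero $a_1,\dots,a_J\in\F_2^m$, and let $H_i$
be the hyperplane $a_i^\perp$. We work with matrices $A\in\F_2^{2J\times m}$.

For each $i$, fix a basis $z_{i,1},\dots,z_{i,m-1}$ of $H_i$, and draw independent
uniform vectors $w_{i,l}\in\F_2^{2J}$. Set
$\kappa_i(A)=\sum_lw_{i,l}\cdot Az_{i,l}$. The matrices $A=wa_i^\top$ vanish on
$H_i$. For these matrices and $j\ne i$,
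\[
\kappa_j(wa_i^\top)=\Big(\sum_l(a_i\cdot z_{j,l})\,w_{j,l}\Big)\cdot w .
\]
Since $H_j\ne H_i$, the $J-1$ vectors in parentheses are uniform, and they are
independent. They are linearly dependent with probability at most $2^{-J}$. As
$J2^{-J}<1$, we can fix the $w_{i,l}$ so that for every $i$ the map
$w\mapsto(\kappa_j(wa_i^\top))_{j\ne i}$ is onto.

Next draw independent uniform pairs $(z_t,\omega_t)\in\F_2^m\times\F_2^{2J}$ for
$t\in[D]$. Define
\[
\chi^A_t=(-1)^{\omega_t\cdot Az_t},\qquad U_i=\{t:z_t\in H_i\}.
\]
For each $t$, the event $t\in U_i$ has probability $1/2$, and the $t$th coordinate
of $\xi_i\xi_j$ is a uniform sign when $i\ne j$. If $\kappa_i(A)=1$, then $A$ is
nonzero on at least half of $H_i$, and so
$\Pr[t\in U_i,\ \chi^A_t=-1]\ge1/8$. There are $2^{2Jm}$ matrices. By Hoeffding's
inequality and a union bound, for some $D\le C_\eta J\log J$ we can fix the pairs so
that $|U_i|\le3D/4$, (a) holds, and $\kappa_i(A)=1$ implies that $\chi^A$ has at
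least $D/10$ negative entries in $U_i$.

In particular, $\chi^A=\one$ implies $\kappa_i(A)=0$. So
$\lambda_i(\chi^A)=(-1)^{\kappa_i(A)}$ is a well-defined homomorphism on the group
$\Gamma$ of all $\chi^A$, and it satisfies (b). The matrices $wa_i^\top$ give (c).
\qed

\subsection{Proof of Lemma~\ref{lem:break}}\label{ap:break}

All implied constants in this proof are universal, and $\gamma$ is sufficiently
small. Projecting onto the convex hull of all the sets $O_{i,b}$ increases no
$f_{i,b}$. So $\Phi$ has a minimizer $x^*=(u,h)$ in that hull. It satisfies
$|h|\le\gamma$, $\|u\|^2\le3/4$, and $|u_t|\le1$ for all $t$. Let
$\psi(t)=t^{p/2}$. This function is concave, with $\psi'\ge1/4$ on $(0,4]$ and
$\psi'\le2$ on $[1/8,4]$.

For $s\in\{\pm1\}$, let $E_{i,s}$ be the minimum of $\|u-\one_{U_i}\chi\|^2$ over
$\chi$ with $\lambda_i(\chi)=s$. Let $E_i=E_{i,s_i}$ be the smaller of these two
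numbers and $E_i'$ the larger. For every height $h'$,
\begin{equation}\label{eq:two}
f_{i,b}(u,h')=\psi\Big(\min_s\big[E_{i,s}+(h'-bs\gamma)^2\big]\Big).
\end{equation}
Call $i$ \emph{good} if $E_i'\ge E_i+4\gamma^2$ and $E_i\in[1/8,1/2]$.

\emph{Step 1: all but a fraction $O(\gamma^2)$ of the indices are good.} Put
$v=\abs(u)-\frac12\one$, so that $\|v\|\le1/2$. Let $\epsilon_i=\ip v{\xi_i}$. By
(a), the Gram matrix of the $\xi_i$ has norm at most $1+J\eta$. Hence
$J^{-1}\sum_i\epsilon_i^2\le(J^{-1}+\eta)/4$, and
$J^{-1}\sum_i|\epsilon_i|\le\gamma^2$. Also
\[
\|\abs(u)-\one_{U_i}\|^2=\|v-\xi_i/2\|^2=\tfrac14-\epsilon_i+\|v\|^2 .
\]
So by \eqref{eq:sign}, $\Delta_i:=E_i-\frac14+\epsilon_i\ge\|v\|^2$.

For $E\in[0,4]$ we have
$\psi(E)-\psi(\frac14)\ge\frac14(E-\frac14)-2(\frac14-E)_+$. Therefore
$\psi(E_i)\ge\psi(\frac14)+\Delta_i/4-3|\epsilon_i|$. On the other hand,
\[
\frac1J\sum_i\psi(E_i)\le\Phi(x^*)\le\Phi(\tfrac12\one,0)
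\le\psi(\tfrac14+\gamma^2)\le\psi(\tfrac14)+2\gamma^2 .
\]
It follows that $\|v\|^2\le J^{-1}\sum_i\Delta_i\le20\gamma^2$. By Markov's
inequality, $E_i\in[1/8,1/2]$ for all but a fraction $O(\gamma^2)$ of the indices.

By (b), the two vectors $\chi$ that attain $E_i$ and $E_i'$ differ on at least
$D/10$ coordinates of $U_i$. Each such coordinate contributes to the last term of
\eqref{eq:sign} for one of them, or else has $u_t=0$. Since $|u_t|=\frac12+v_t$,
\[
E_i+E_i'\ge2\big(\tfrac14-\epsilon_i\big)+4\big(\tfrac1{20}-\|v\|\big).
\]
If $E_i'<E_i+4\gamma^2$, this gives
$\Delta_i\ge\frac1{10}-2\|v\|-2\gamma^2\ge\frac1{20}$. By Markov's inequality again,
this happens for a fraction $O(\gamma^2)$ of the indices.

\emph{Step 2: $|h|\ge\gamma/500$.} Let $|h'|\le\gamma$. For good $i$, the minimum in
\eqref{eq:two} is attained at $s_i$, so
\begin{equation}\label{eq:good}
f_{i,b}(u,h')=\psi(E_i+\gamma^2+h'^2-2bs_ih'\gamma)
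=\psi(E_i+\gamma^2)+\psi'(E_i)(h'^2-2bs_ih'\gamma)+O(\gamma^4).
\end{equation}
For the other indices, $f_{i,b}(u,h')=\psi(E_i+\gamma^2)+O(\gamma)$, because
$f_{i,b}$ is $4$-Lipschitz on $\B$. These errors contribute $O(\gamma^3)$ to $\Phi$.

Let $\Phi_0=J^{-1}\sum_i\psi(E_i+\gamma^2)$. Let $S$ be the sum of $\psi'(E_i)/J$
over the good indices, and $S'$ the same sum over the good anchored indices. Then
$S\le2$ and $\frac1{10}\le S'\le1$. The terms linear in $h$ cancel for free indices,
so
\[
\Phi(x^*)\ge\Phi_0-2|h|\gamma-O(\gamma^3).
\]
Now choose $\chi\in\Gamma$ with $\lambda_i(\chi)=s_i$ for all $i$. By
\eqref{eq:swap} and \eqref{eq:good},
\[
\Phi(\chi u,\gamma/20)
=\Phi_0+\frac{S\gamma^2}{400}-\frac{S'\gamma^2}{10}+O(\gamma^3)
\le\Phi_0-\frac{\gamma^2}{200}+O(\gamma^3).
\]
Since $x^*$ is a minimizer, $|h|\ge\gamma/400-O(\gamma^2)\ge\gamma/500$.

Finally, for good $i$, the first equality in \eqref{eq:good} and $\psi'\ge1/4$ give
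$|g_i(x^*)|\ge|h|\gamma/2\ge\gamma^2/1000$. At least $J/4$ free indices are good, so
we may take $c_0=\gamma^2/4000$. \qed

\subsection{Proof of Lemma~\ref{lem:neighborly}}\label{ap:neighborly}

Take $2M$ distinct polynomials $Q$ of degree less than $m$ over $\F_L$, and a set
$T\subseteq\F_L$ of size $6m$. Put $\vartheta_t(Q)=2\pi Q(t)/L$. The location of $Q$
is
\[
x(Q)=\frac1{60\sqrt m}\big(\cos j\vartheta_t(Q),\ \sin j\vartheta_t(Q)
\big)_{t\in T,\ j\in[6]}\in\R^{72m}\subseteq o^\perp,
\]
which has norm $1/10$. For a nonempty set $N$ of at most six of the polynomials,
define
\[
g(Q)=\sum_{t\in T}\ \prod_{Q'\in N}
\big(1-\cos(\vartheta_t(Q)-\vartheta_t(Q'))\big).
\]
This vanishes on $N$. A polynomial $Q\notin N$ agrees with each member of $N$ in
fewer than $m$ places, so at some $t\in T$ it differs from all of them. Hence
$g(Q)\ge L^{-12}$.

Each product is a trigonometric polynomial in $\vartheta_t(Q)$ of degree at most
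$6$, bounded by $64$. So $g(Q)=g_0+\phi\cdot x(Q)$ for a constant $g_0$ and a vector
$\phi$ with $0<|\phi|\le Cm\le CL$. Take $y(N)=-\phi/(2|\phi|)$. Then
\[
|x(Q)-y(N)|^2=\mathrm{const}+g(Q)/|\phi| .
\]
All these distances are at most $1$, and the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:pin}}\label{ap:pin}

Every location is at distance $\varrho=\sqrt{1.01}$ from both $o$ and $-o$. Glue
optimal couplings to obtain $Z\sim\nu$, $Z_2\sim\mu_2$ and $Z_3\sim\mu_3$, such that
the left side of the claimed inequality is the expectation of
\[
V=r_1|Z+o|+r_2|Z-Z_2|+r_3|Z-Z_3| .
\]
Set $Z'=Z_2$ if $Z_3=o$, and $Z'=-o$ otherwise. The law of $Z'$ is $\nu_w$ for some
$w\in\cW$.

If $Z_3=-o$, the triangle inequality gives
$V\ge r_2\varrho+(r_1+r_3-r_2)|Z-Z'|$, and $r_1+r_3-r_2\ge0.25$. If $Z_3=o$,
consider the convex function $z\mapsto r_1|z+o|+r_3|z-o|$. Its gradient at $Z_2$ is
$((r_1+r_3)Z_2+(r_1-r_3)o)/\varrho$, which has norm at most $0.07+0.05$. So
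$V\ge(r_1+r_3)\varrho+(r_2-0.12)|Z-Z'|$. Each case has probability $1/2$, and thus
\begin{equation}\label{eq:pin}
\sum_ir_iW_1(\nu,\mu_i)\ge\frac\varrho2\sum_ir_i+0.18\,W_1(\nu,\nu_w).
\end{equation}
Any $\nu_w$ can be turned into any $\mu_i$ by moving mass $1/2$ between $\Lambda$
and one of $\pm o$. So $W_1(\nu_w,\mu_i)\le\varrho/2$, and \eqref{eq:pin} applied to
$\nu=\nu_w$ shows that equality holds. \qed

\subsection{Proof of Lemma~\ref{lem:label}}\label{ap:label}

Start with $y_l=y(N_l)$. If $N_l=\{x_{j,0},x_{j,1}\}$ for an idle variable $j$, move
$y_l$ to $y_l+t(x_{j,0}-x_{j,1})$. After the move, the difference
$|x_{j,1}-y_l|-|x_{j,0}-y_l|$ is continuous in $t$ and has the sign of $t$. So we
can make it equal to $\theta_j$, with $t\to0$ as $\theta_j\to0$.

Put $\theta(x_{j,1})=\theta_j$ and $\theta(x_{j,0})=0$. For small tilts the points
$y_l$ lie in $\B$, and there are numbers $\varrho_l$ such that
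\[
\tilde c(x,l)=|x-y_l|-\theta(x)-\varrho_l
\]
is zero for $x\in N_l$ and at least $\eta/2$ for the other locations. Let
$\mu=\frac12\delta_{-o}+\frac1{2M}\sum_l\delta_{y_l}$. The mass at $-o$ cancels in
$\nu_w-\mu$. Hence, with $\pi$ ranging over the assignments of $w$,
\[
2M\cdot W_1(\nu_w,\mu)=\min_\pi\sum_{x,l}\pi(x,l)\,|x-y_l|
=\sum_l\varrho_l+\sum_x\theta(x)w(x)+\min_\pi\sum_{x,l}\pi(x,l)\,\tilde c(x,l).
\]
The last term is the required penalty. \qed

{\small
\begin{thebibliography}{99}
\bibitem[Agueh and Carlier(2011)]{AC11}
M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space.
\emph{SIAM J. Math. Anal.}, 43, 2011.
\bibitem[Ahidar-Coutrix et~al.(2020)]{ALP20}
A.~Ahidar-Coutrix, T.~Le~Gouic and Q.~Paris. Convergence rates for empirical
barycenters in metric spaces: curvature, convexity and extendable geodesics.
\emph{Probab. Theory Related Fields}, 177, 2020.
\bibitem[Barrington(1989)]{Bar89}
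D.~A. Barrington. Bounded-width polynomial-size branching programs recognize exactly
those languages in $\mathrm{NC}^1$. \emph{J. Comput. System Sci.}, 38, 1989.
\bibitem[Bri\"et et~al.(2019)]{BDG19}
J.~Bri\"et, Z.~Dvir and S.~Gopi. Outlaw distributions and locally decodable codes.
\emph{Theory of Computing}, 15, 2019.
\bibitem[Carlier et~al.(2024a)]{CCE24}
G.~Carlier, E.~Chenchene and K.~Eichinger. Wasserstein medians: robustness, PDE
characterization, and numerics. \emph{SIAM J. Math. Anal.}, 56, 2024.
\bibitem[Carlier et~al.(2024b)]{CDM24}
G.~Carlier, A.~Delalande and Q.~M\'erigot. Quantitative stability of barycenters in
the Wasserstein space. \emph{Probab. Theory Related Fields}, 188, 2024.
\bibitem[Carmel et~al.(2026)]{CKP26}
A.~Carmel, R.~Krauthgamer and N.~Petruschka. Optimal stable coresets for geometric
median via uniform sampling. arXiv:2606.30348, 2026.
\bibitem[Carmon et~al.(2023)]{CLY24}
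D.~Carmon, R.~Livni and A.~Yehudayoff. The sample complexity of ERMs in stochastic
convex optimization. arXiv:2311.05398, 2023.
\bibitem[Cesa-Bianchi et~al.(2017)]{CGGG17}
N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile and S.~Gerchinovitz. Algorithmic chaining
and the role of partial feedback in online nonparametric learning. \emph{COLT}, 2017.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL06}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge,
2006.
\bibitem[Cohen et~al.(2016)]{Coh16}
M.~B. Cohen, Y.~T. Lee, G.~Miller, J.~Pachocki and A.~Sidford. Geometric median in
nearly linear time. \emph{STOC}, 2016.
\bibitem[Dvinskikh(2022)]{Dvi22}
D.~Dvinskikh. Stochastic approximation versus sample average approximation for
Wasserstein barycenters. \emph{Optim. Methods Softw.}, 37, 2022.
\bibitem[Dvir and Gopi(2016)]{DG16}
Z.~Dvir and S.~Gopi. 2-server PIR with subpolynomial communication.
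\emph{J. ACM}, 63, 2016.
\bibitem[Feige et~al.(1994)]{FKN94}
U.~Feige, J.~Kilian and M.~Naor. A minimal model for secure computation.
\emph{STOC}, 1994.
\bibitem[Feldman(2016)]{Fel16}
V.~Feldman. Generalization of ERM in stochastic convex optimization: the dimension
strikes back. \emph{NIPS}, 2016.
\bibitem[Frogner et~al.(2015)]{Fro15}
C.~Frogner, C.~Zhang, H.~Mobahi, M.~Araya-Polo and T.~Poggio. Learning with a
Wasserstein loss. \emph{NIPS}, 2015.
\bibitem[Grolmusz(2000)]{Gro00}
V.~Grolmusz. Superpolynomial size set-systems with restricted intersections mod 6
and explicit Ramsey graphs. \emph{Combinatorica}, 20, 2000.
\bibitem[Kalai and Wigderson(2008)]{KW08}
G.~Kalai and A.~Wigderson. Neighborly embeddings of manifolds.
\emph{Discrete Comput. Geom.}, 40, 2008.
\bibitem[Khot and Naor(2006)]{KN06}
S.~Khot and A.~Naor. Nonembeddability theorems via Fourier analysis.
\emph{Math. Ann.}, 334, 2006.
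\bibitem[Kilian(1988)]{Kil88}
J.~Kilian. Founding cryptography on oblivious transfer. \emph{STOC}, 1988.
\bibitem[Le~Gouic et~al.(2023)]{LPRS23}
T.~Le~Gouic, Q.~Paris, P.~Rigollet and A.~J. Stromme. Fast convergence of empirical
barycenters in Alexandrov spaces and the Wasserstein space.
\emph{J. Eur. Math. Soc.}, 25, 2023.
\bibitem[Liu et~al.(2017)]{LVW17}
T.~Liu, V.~Vaikuntanathan and H.~Wee. Conditional disclosure of secrets via
non-linear reconstruction. \emph{CRYPTO}, 2017.
\bibitem[Petersen and M\"uller(2019)]{PM19}
A.~Petersen and H.-G. M\"uller. Fr\'echet regression for random objects with
Euclidean predictors. \emph{Ann. Statist.}, 47, 2019.
\bibitem[Shalev-Shwartz et~al.(2010)]{SSSS10}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro and K.~Sridharan. Learnability, stability
and uniform convergence. \emph{J. Mach. Learn. Res.}, 11, 2010.
\bibitem[Tsir~Cohen et~al.(2026)]{THK26}
D.~Tsir~Cohen, S.~Hanneke and A.~Kontorovich. Realizable Bayes-consistency for
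general metric losses. \emph{ICML}, 2026. arXiv:2605.03823.
\bibitem[Tsir~Cohen and Kontorovich(2022)]{TK22}
D.~Tsir~Cohen and A.~Kontorovich. Metric-valued regression. arXiv:2202.03045, 2022.
\bibitem[Villani(2009)]{Vil09}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem[Yekhanin(2012)]{Yek12}
S.~Yekhanin. Locally decodable codes. \emph{Found. Trends Theor. Comput. Sci.}, 6,
2012.
\end{thebibliography}
}
\end{document}
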